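\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\mathit{rk}}

\begin{document}

\begin{frontmatter}
\title{A Gains-from-Trade Theorem for the Integration of Logit Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Merging stable matching markets can cause large welfare losses. I show that it does not in large markets with logit preferences in which no agent is likely to find any one given partner acceptable. With high probability, under every stable mechanism, each community's total utility rises by at least an amount that can be computed from match counts, up to an error that is small relative to the size of the society. Systematic tastes, sex ratios and the quotas of one side are otherwise unrestricted. For a fixed number of communities with $n$ men, $n$ women and complete preference lists, the same is true if logit scores differ by a factor $o(\log n)$. It fails if they may differ by $(\log n)^p$ with $p>1$, and in that case I determine the worst-case loss to first order.
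\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

School admissions and other matching markets are often run separately by neighbouring communities, each of which must agree before they can be merged \citep{aue2020,kamada2025}. In markets for goods, the gains-from-trade theorem gives every country a reason to agree \citep{samuelson1939}. In a large class of models the size of the gain can even be inferred from the share of spending that stays at home \citep{acr2012}. Stable matching has no prices, and there the corresponding statement is false. \citet{ortega2019} constructs societies in which integration worsens the average rank of a spouse by almost 37.5\% of the length of the preference list, whichever stable mechanism is used.

The known positive results are limited. \citet{ortega2018} shows that at most half of the agents are harmed, and computes positive expected gains for equal, balanced communities with uniformly random preferences. \citet{aue2020} approximate the gains of students in unbalanced many-to-one markets, again with uniform preferences. Uniformity excludes the main reasons to fear a merger: outsiders may be more attractive, and attraction between groups may not be mutual.

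In this paper I prove a gains-from-trade theorem that allows for such differences. Utilities are the sum of a systematic term, which may differ for every ordered pair of agents, and a logit shock. Communities may have any sizes and sex ratios, and agents on one side may have any quotas. The one restriction on systematic tastes is, in essence, that each agent finds each given partner acceptable with probability at most $\varepsilon$. Call a matched pair or an unmatched seat a household. Suppose a community has $D^0$ households before integration, and $D^1$ households consisting only of its own members afterwards. I show that $D^1\le D^0$ and that, with high probability and under every stable mechanism,
\[
\text{total utility gain of the community}\ \ge\ D^0\log\frac{D^0}{D^1},
\]
up to error terms (Proposition~\ref{prop:main}). The errors are a vanishing fraction of the size of the society when $\varepsilon\to0$ and the average community is large. They do not otherwise depend on the systematic tastes or the quotas.

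I then return to the setting of \citet{ortega2019}, with a fixed number of communities of $n$ men and $n$ women who find everybody acceptable. If logit scores differ by a factor $o(\log n)$, the theorem still holds and has a purely ordinal form. When a fraction $f$ of a community marries at home after integration, the geometric mean of its members' spouse ranks is multiplied by at most $\sqrt f+o(1)$ (Proposition~\ref{prop:complete}). For utilities, the exponent of $\log n$ in this condition is sharp (Proposition~\ref{prop:sharp}). To put it differently, take any systematic utilities in $[0,1]$ and add logit shocks of scale $\xi/\log\log n$. If $\xi>1$, the gains-from-trade inequality holds. If $\xi<1$, the worst-case loss per person converges to $(1-\xi)/2$.

The reason is that idiosyncratic tastes can take the place of money. An agent who halves the set of partners she would accept gains $\log2$ in utility, and a suitor restores his chance of a match by doubling his own set, which costs him $\log 2$. For uniform preferences this trade-off is the hyperbola law of \citet{pittel1992}: the product of the two sides' average ranks is nearly the same in all stable matchings, although their sum varies by an unbounded factor. This is also why I aggregate ranks by their geometric mean.

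The closest technical work describes the stable matchings of a single logit market. \citet{dagsvik2000} and \citet{menzel2015} derive the limiting equations that appear below as \eqref{eq:foc}. Menzel allows more general shocks, but needs bounded systematic utilities and a positive fraction of singles. \citet{abz2023} find the distribution of ranks in nearly balanced one-to-one markets with bounded score ratios. Like them, I take a union bound based on the integral formula of \citet{knuth1976}. In those regimes the passage from the limiting equations to gains from trade is a convexity argument, of the kind familiar from matching with transfers \citep{choo2006,galichon2022}. The main technical contribution here is a finite-market inequality that needs no bound on score ratios, imbalance or quotas (Proposition~\ref{prop:moment}). \citet{ers2024} give a different variational description of stability, for aligned preferences.

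\section{Model}
\label{sec:model}

A {\it society} $S$ consists of a finite set of men $M$ and a finite set of women $W$, and is partitioned into $\kappa$ {\it communities}. A {\it population} $P$ is a nonempty union of communities. Each man has $q_m=1$ {\it seat} and each woman has $q_w\ge1$ seats, so the two sides can also be read as workers and firms. The total number of seats is $N=\sum_i q_i$.

Each agent $i$ has a nonrandom {\it score} $A_{ij}\ge0$ for each agent $j$ on the other side. The utility of $i$ from $j$ is $\log A_{ij}$ plus a standard Gumbel shock. Equivalently, it is $-\log X_{ij}$, where the {\it cost} $X_{ij}$ is exponential with rate $A_{ij}$ (and infinite if $A_{ij}=0$). Each agent also has {\it outside options}, whose costs form a Poisson process of rate one on $(0,\infty)$. For an agent with one seat this is the usual logit outside option. All these random objects are independent, and I ignore ties, which have probability zero.

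A {\it matching} $\mu$ is a set of man--woman pairs in which each $i$ appears at most $q_i$ times. The remaining $r_i$ seats of $i$ are filled with her $r_i$ cheapest outside options. Her utility $U_i(\mu)$ is the sum of $-\log(\text{cost})$ over her seats, and her {\it cutoff} $x_i$ is the largest of these costs. The matching is {\it stable} if no $i$ has an unused outside option cheaper than $x_i$, and no pair $(m,w)\notin\mu$ has $X_{mw}<x_m$ and $X_{wm}<x_w$. Stable matchings exist \citep{gale1962}.

A {\it stable scheme} is a pair $\sigma=(\mu^0,\mu^1)$, where $\mu^0$ consists of a stable matching of each community and $\mu^1$ is a stable matching of the society. The selection may depend on the realized preferences in any way. Writing $U_P=\sum_{i\in P}U_i$, the {\it gains from integration} of $P$ are
\[
\Gamma_P(\sigma)=U_P(\mu^1)-U_P(\mu^0).
\]
A {\it household} is either a matched pair or an agent together with one outside option that she uses. It is {\it domestic} if its members belong to one community. The numbers of domestic households in $P$ under $\mu^0$ and $\mu^1$ are $D^0_P$ and $D^1_P$.

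The society is {\it $\varepsilon$-selective} if $q_iA_{ij}\le\varepsilon$ for all $i,j$. This implies that $i$ prefers a given $j$ to her $q_i$-th outside option with probability at most $\varepsilon$. An agent may still find very many partners acceptable, and almost everybody may be matched. The scaling of \citet{menzel2015} corresponds to $\varepsilon$ of order $N^{-1/2}$.

I also consider the {\it complete-list model}. There, $\kappa$ is fixed, each community has $n$ men and $n$ women with one seat each, there are no outside options, and all scores lie in $[1/R,1]$ for some $R=R(n)\ge1$. Everybody is matched, and $x_i$ is the cost of $i$'s spouse. The {\it rank} $\rk_i$ is the position of that spouse in $i$'s order over the whole other side of the society. I write $L=\log n$. Statements about this model hold for every sequence of scores. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, and $O_p$ and $o_p$ denote orders in probability.

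\section{Results}
\label{sec:results}

The first observation holds for all realizations of the preferences. It refines the blocking-pair argument by which \citet{ortega2018} bounds the number of losers.

\begin{proposition}
\label{prop:households}
$D^1_P\le D^0_P$ for every stable scheme and every population $P$.
\end{proposition}

\begin{proof}
Let $T$ be the set of agents in $P$ whose cutoffs satisfy $x_i^1>x_i^0$. Consider a domestic household in $P$ that belongs to $\mu^1$ but not to $\mu^0$. Since $\mu^0$ is stable, its cost to some member $i$ exceeds $x_i^0$, and so $i\in T$. In the same way, a household of $\mu^0$ that is dissolved in $\mu^1$ has a member with $x_i^0>x_i^1$, so it has at most one member in $T$. Every agent in $T$ enters as many households as she leaves. Hence there are no more new domestic households than dissolved ones.
\end{proof}

To measure the gains I need to control all stable matchings at once. Let $h$ range over the single agents $\{i\}$ and the pairs $\{m,w\}$. Put $K_i=1$ and $K_{mw}=A_{mw}A_{wm}$. For a positive vector $z=(z_i)_{i\in S}$ write $z_h=\prod_{i\in h}z_i$, and for a positive vector $\alpha$ define
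\[
\Lambda(K,\alpha)=\max_{z>0}\Big\{\sum_i\alpha_i\log z_i-\sum_hK_hz_h\Big\}.
\]
The same definition applies to any nonnegative weights that are positive on single agents. The objective is strictly concave in $\log z$ and has a unique maximizer $a$. The associated {\it flows} $\pi_h=K_ha_h$ satisfy
\begin{equation}
\label{eq:foc}
\sum_{h\ni i}\pi_h=\alpha_i\qquad\text{for all } i.
\end{equation}
Given numbers $\omega_h$, let $\omega(\mu)$ be the product of $\omega_h$ over the households of $\mu$, so that $\omega_i$ appears $r_i$ times. Let $\omega K$ denote the weights $\omega_hK_h$. In Propositions~\ref{prop:moment} and~\ref{prop:main} all implied constants are absolute.

\begin{proposition}
\label{prop:moment}
There are numbers $\gamma_i$, depending only on $q_i$, with the following property. Let the society be $\varepsilon$-selective with $0<\varepsilon\le\frac14$. Let $\omega_h\in[\frac12,2]$, $|\lambda_i|\le\frac12$ and $\alpha_i=(1+\lambda_i)q_i$. Then
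\begin{multline*}
\log\E\sum_{\mu\ \mathrm{stable}}\omega(\mu)\,e^{-\sum_i\lambda_i(U_i(\mu)-\gamma_i)}\\
\le\Lambda(K,\alpha)-\Lambda(\omega K,q)+2\sum_iq_i\lambda_i^2+O(\varepsilon N).
\end{multline*}
\end{proposition}

\begin{proof}
I bound the expectation by the product of a sum over matchings and an integral over cutoffs, and then estimate each factor. Let $b(t)=\log(t!\,e^tt^{-t})$, where $t!$ is defined by the gamma function.

\medskip
{\it Step 1: separating matchings from cutoffs.} Fix $\mu$, and label the outside options used by each agent in a uniformly random order. On the event that $\mu$ is stable, the costs of the $N$ seats have density
\begin{multline*}
\prod_i\frac{e^{-x_i}}{r_i!}\prod_{(m,w)\in\mu}K_{mw}e^{-A_{mw}X_{mw}-A_{wm}X_{wm}}\\
\times\prod_{(m,w)\notin\mu}\big[1-(1-e^{-A_{mw}x_m})(1-e^{-A_{wm}x_w})\big].
\end{multline*}
Put $\theta=1-2\varepsilon$, $\varepsilon_i=\varepsilon/q_i$, $\phi_i(y)=\theta(1-e^{-\varepsilon_iy})/\varepsilon_i$ and $z_i=\phi_i(x_i)$. Since $A_{ij}\le\varepsilon_i$, concavity gives
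\[
A_{ij}z_i\le1-e^{-A_{ij}x_i}\le\min\{1,A_{ij}x_i\}.
\]
The factor of an unmatched pair is therefore at most $e^{-K_{mw}z_mz_w}$. For a matched pair we have $K_{mw}z_mz_w\le A_{mw}x_m=A_{mw}X_{mw}$, so its factor is at most $K_{mw}e^{-K_{mw}z_mz_w}$.

Replace the cost $y\le x_i$ of each seat of $i$ by $\phi=\phi_i(y)$. From $\theta ye^{-\varepsilon_iy}\le\phi\le\theta y$ we obtain
\[
y^{\lambda_i}\,dy\le\theta^{-2}e^{2\varepsilon_ix_i}\phi^{\lambda_i}\,d\phi .
\]
The exponential factors of $i$'s seats combine with $e^{-x_i}$ to give $e^{-\theta x_i}\le e^{-z_i}$. The integral of $\prod\phi^{\lambda_i}$ over $[0,z_i]^{q_i}$ is $z_i^{\alpha_i}(1+\lambda_i)^{-q_i}$. Differentiating this in $z_i$, we can integrate out everything but the cutoffs:
\begin{equation}
\label{eq:split}
\E\sum_{\mu\ \mathrm{stable}}\omega(\mu)e^{-\sum_i\lambda_iU_i(\mu)}\le\theta^{-2N}\,Z\,I\,\prod_i\alpha_i(1+\lambda_i)^{-q_i},
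\end{equation}
where
\[
Z=\sum_\mu\frac{\omega(\mu)\prod_{(m,w)\in\mu}K_{mw}}{\prod_ir_i!},\qquad
I=\int_{z>0}\prod_iz_i^{\alpha_i-1}\,e^{-\sum_hK_hz_h}\,dz .
\]

\medskip
{\it Step 2: the sum.} This is a sequential bound in the spirit of the proof of Br\'egman's theorem by \citet{radhakrishnan1997}. Let $a$ and $\pi$ be the maximizer and flows of $\Lambda(\omega K,q)$. By \eqref{eq:foc}, $a_i\le2q_i$, and so $\pi_{mw}\le8\varepsilon^2$.

Let each man $m$ independently give a token to woman $w$ with probability $\pi_{mw}/(1+\varepsilon)$, and keep it with the remaining probability $(\pi_m+\varepsilon)/(1+\varepsilon)$. Let each $w$ also receive an independent Poisson number of tokens with mean $\pi_w$. Let $G$ be the event that every $w$ gets exactly $q_w$ tokens. Summing over matchings,
\[
\Pr(G)\ge e^{-\varepsilon N-\sum_w\pi_w}\,Z\prod_ia_i^{q_i}.
\]
Now reveal the women's tokens one woman at a time. Given the past, the men whose tokens have not appeared choose $w$ independently, with probabilities $p_m\le\pi_{mw}/\varepsilon\le8\varepsilon$. Exactly $k\le q_w$ of them do so with probability at most $e^{8\varepsilon q_w}e^{-\sum p_m}(\sum p_m)^k/k!$. With $\nu=\pi_w+\sum p_m$, the conditional probability that $w$ gets exactly $q_w$ tokens is thus at most
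\[
e^{8\varepsilon q_w}e^{-\nu}\nu^{q_w}/q_w!\le e^{8\varepsilon q_w-b(q_w)}.
\]
Multiply these bounds, and use $\sum_w\pi_w=\sum_h\pi_h-|M|$ and $b(1)=1$. This gives
\begin{equation}
\label{eq:Z}
\log Z\le-\Lambda(\omega K,q)-\sum_ib(q_i)+9\varepsilon N.
\end{equation}

\medskip
{\it Step 3: the integral.} I use the following form of Pr\'ekopa's inequality \citep[Theorem 8]{cek2015}. Let $\psi_0,\psi_1$ be finite convex functions on a Euclidean space, with $e^{-\psi_0}$ and $e^{-\psi_1}$ integrable and with Legendre transforms $\psi_0^*,\psi_1^*$. If $s$ has density proportional to $e^{-\psi_0}$, then
\[
\log\int e^{-\psi_1}-\log\int e^{-\psi_0}\le\E\,(\psi_1^*-\psi_0^*)(\nabla\psi_0(s)).
\]
In the variables $s_i=\log z_i$, take $\psi_0=\sum_iz_i-\alpha\cdot s$ and $\psi_1=\sum_hK_hz_h-\alpha\cdot s$. We get
\begin{equation}
\label{eq:prekopa}
\log I\le\E\,\Lambda(K,t)+\sum_i\big[\log(\alpha_i-1)!+\alpha_i-\E\,t_i\log t_i\big],
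\end{equation}
where the $t_i$ are independent gamma variables with shape $\alpha_i$ and rate one.

To bound $\E\,\Lambda(K,t)$ I build flows that nearly satisfy \eqref{eq:foc} with $t$ in place of $\alpha$. Let $a$ and $\pi$ now be the maximizer and flows of $\Lambda(K,\alpha)$. Put $\beta_i=a_i/\alpha_i\le1$ and $\tau_i=t_i/\alpha_i$. Each $\tau_i$ has mean one and variance at most two. Say that a pair has {\it level} $k\in\{0,1,\dots\}$ if $k\le-\log(\beta_m\beta_w)<k+1$. Such a pair has $\pi_{mw}\le3\varepsilon^2e^{-k}$. With sums over those $j$ for which $\{i,j\}$ has level $k$, let
\[
T_{ik}=\sum_j\pi_{ij},\qquad \hat T_{ik}=\sum_j\pi_{ij}\tau_j,\qquad\chi_{ik}=\min\{1,T_{ik}/\hat T_{ik}\},
\]
where $0/0=1$. Define $y_i=\pi_i\tau_i$ and, for a pair of level $k$,
\[
y_{mw}=\pi_{mw}\tau_m\tau_w\chi_{mk}\chi_{wk}.
\]
By \eqref{eq:foc}, the residual $v_i=t_i-\sum_{h\ni i}y_h$ is nonnegative. Its mean is $\sum_j\ell_{ij}$, where $\ell_{mw}=\pi_{mw}-\E y_{mw}\ge0$.

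The variable $\hat T_{ik}$ is independent of $\tau_i$, has mean $T_{ik}$, and has variance at most $6\varepsilon^2e^{-k}\alpha_i\le9\varepsilon^2e^{-k}q_i$. Since $1-\chi\chi'\le(1-\chi)+(1-\chi')$,
\begin{equation}
\label{eq:levels}
\sum_{\{m,w\}\text{ of level }k}\ell_{mw}\le\sum_i\E\,\tau_i(\hat T_{ik}-T_{ik})^+\le3\varepsilon e^{-k/2}N.
\end{equation}

Write the maximizer of $\Lambda(K,t)$ as $z_i=\beta_it_ie^{d_i}$, and let $d_h=\sum_{i\in h}d_i$. Its first-order conditions give $z_i\le t_i$, so $d_i\le-\log\beta_i$. Also $K_hz_h\ge y_he^{d_h}\ge y_h(1+d_h)$ and $\sum_it_id_i=\sum_hy_hd_h+\sum_iv_id_i$. Therefore
\[
\Lambda(K,t)\le\sum_it_i\log(\beta_it_i)-\sum_iv_i\log\beta_i-\sum_hy_h.
\]
Taking expectations,
\begin{multline*}
\E\,\Lambda(K,t)\le\Lambda(K,\alpha)+\sum_i\big[\E\,t_i\log t_i-\alpha_i\log\alpha_i\big]\\
+\sum_{m,w}\ell_{mw}\big[1-\log(\beta_m\beta_w)\big].
\end{multline*}
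By \eqref{eq:levels} the last sum is at most $3\varepsilon N\sum_k(k+2)e^{-k/2}=O(\varepsilon N)$. With \eqref{eq:prekopa} this yields
\begin{equation}
\label{eq:I}
\log\Big(I\prod_i\alpha_i\Big)\le\Lambda(K,\alpha)+\sum_ib(\alpha_i)+O(\varepsilon N).
\end{equation}

\medskip
{\it Step 4: combining the bounds.} By \eqref{eq:Z} and \eqref{eq:I}, the logarithm of the right side of \eqref{eq:split} is at most $\Lambda(K,\alpha)-\Lambda(\omega K,q)+\sum_ig_i(\lambda_i)+O(\varepsilon N)$, where
\[
g_i(\lambda)=b((1+\lambda)q_i)-b(q_i)-q_i\log(1+\lambda).
\]
We have $b''(t)=\sum_{k\ge1}(t+k)^{-2}-1/t<0$, so $g_i''\le4q_i$ on $[-\frac12,\frac12]$. Hence $g_i(\lambda)\le g_i'(0)\lambda+2q_i\lambda^2$, and we take $\gamma_i=-g_i'(0)$.
\end{proof}

The main result follows by choosing $\omega$ and $\lambda$ so that the two values of $\Lambda$ cancel. It is never necessary to solve the integrated market.

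\begin{proposition}[Gains from integration]
\label{prop:main}
There is an absolute constant $c$ such that the following holds. Let the society be $\varepsilon$-selective, and let $0<\sqrt\varepsilon\le\delta\le\frac12$. With probability at least $1-2^\kappa(N+5)e^{-\delta^2N}$, every stable scheme $\sigma$ and every population $P$ satisfy
\begin{align}
\Gamma_P(\sigma)&\ge-c\,\delta N,\label{eq:noloss}\\
\Gamma_P(\sigma)&\ge D_P^0\log\frac{D_P^0}{D_P^1+2\delta N}-c\,\delta\log(1/\delta)\,N.\label{eq:gains}
\end{align}
\end{proposition}

\begin{proof}
The possible matchings $\mu^0$ are the stable matchings of the $\varepsilon$-selective society obtained by setting all scores across communities to zero. Let $K^0$ be its weights, and let $a$ and $\pi$ be the maximizer and flows of $\Lambda(K^0,q)$. Fix $P$, and let $\mathcal D$ be the set of those $h$ that lie within one community of $P$. Put
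\[
\bar D=\sum_{h\in\mathcal D}\pi_h\le N,\qquad B=\sum_{i\in P}q_i\log a_i,\qquad V=\sum_{i\in P}\gamma_i-B.
\]
By \eqref{eq:foc}, $\sum_{i\in P}q_i\log(z_i/a_i)=\sum_{h\in\mathcal D}\pi_h\log(z_h/a_h)$. Since $\log y\le\rho y-1-\log\rho$, it follows that for all $z>0$ and $\rho>0$,
\begin{equation}
\label{eq:tangent}
\sum_{i\in P}q_i\log z_i\le B+\rho\sum_{h\in\mathcal D}K_hz_h-(1+\log\rho)\bar D.
\end{equation}

I apply Proposition~\ref{prop:moment} $N+5$ times, always with $\lambda_i=0$ outside $P$ and $\omega_h=1$ outside $\mathcal D$. By Markov's inequality, outside an event of probability $e^{-\delta^2N}$ in each application, no term of the sum over stable matchings exceeds $e^{\delta^2N}$ times the bound on its expectation.

\medskip
{\it Before integration.} Take $\omega=1$ and $\lambda_i=\lambda=\pm\delta$ on $P$. The problem $\Lambda(K^0,\cdot)$ separates across communities, and $P$ contributes $B-\bar D$ to $\Lambda(K^0,q)$. Multiplying \eqref{eq:tangent} by $1+\lambda$, with $\rho=1/(1+\lambda)$, gives
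\[
\Lambda(K^0,\alpha)-\Lambda(K^0,q)\le\lambda B+\big[(1+\lambda)\log(1+\lambda)-\lambda\big]\bar D\le\lambda B+\delta^2N.
\]
Next take $\lambda=0$ and $\omega_h=e^{\pm\delta}$ on $\mathcal D$. Evaluating the objective at $a$ gives $\Lambda(K^0,q)-\Lambda(\omega K^0,q)\le(e^{\pm\delta}-1)\bar D$. These four applications show that every $\mu^0$ satisfies
\begin{equation}
\label{eq:before}
|U_P(\mu^0)-V|=O(\delta N),\qquad|D_P^0-\bar D|=O(\delta N).
\end{equation}

\medskip
{\it After integration.} For each $d\in\{0,\dots,N\}$ put $\rho=\bar D/(d+2\delta N)$, so that $\delta\rho\le\frac12$. Take $\lambda_i=\delta$ on $P$ and $\omega_h=1-\delta\rho$ on $\mathcal D$. By \eqref{eq:tangent},
\[
\Lambda(K,\alpha)\le\Lambda(\omega K,q)+\delta B-\delta(1+\log\rho)\bar D.
\]
Hence every stable $\mu^1$ with $D_P^1=d$ satisfies
\[
\delta\big(U_P(\mu^1)-V\big)\ge\delta(1+\log\rho)\bar D+d\log(1-\delta\rho)-O(\delta^2N).
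\]
Moreover $-d\log(1-\delta\rho)\le d\delta\rho/(1-\delta\rho)\le\delta\bar D$. Together with \eqref{eq:before}, this shows that
\[
\Gamma_P(\sigma)\ge\bar D\log\frac{\bar D}{D_P^1+2\delta N}-O(\delta N).
\]
The first term is at least $\bar D-D_P^1-2\delta N$, so \eqref{eq:before} and Proposition~\ref{prop:households} give \eqref{eq:noloss}. Its denominator lies in $[2\delta N,2N]$, so replacing $\bar D$ by $D_P^0$ changes it by $O(\delta\log(1/\delta)N)$. This gives \eqref{eq:gains}. A union bound over the populations completes the proof.
\end{proof}

If $\varepsilon\to0$ and $N/\kappa\to\infty$, we can let $\delta\to0$ while the probability tends to one. The errors are then negligible for any population that holds a fixed share of the seats. Small communities are covered collectively: taking $P$ to be the union of the communities that lose, \eqref{eq:noloss} says that their losses add up to $o(N)$.

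The bound \eqref{eq:gains} can be asymptotically exact. Take a fixed number $\kappa$ of communities with $n$ men and $n$ women, one seat each, and all scores equal to $\varepsilon$, where $\varepsilon\to0$ and $\varepsilon^2n\to\infty$. The solution of \eqref{eq:foc} is $a_i\sim1/(\varepsilon\sqrt n)$ before integration and $a_i\sim1/(\varepsilon\sqrt{\kappa n})$ afterwards. The argument for \eqref{eq:before} applies to both markets when $P=S$. It gives $D_S^0\sim N/2$, $D_S^1\sim N/(2\kappa)$ and $\Gamma_S=\frac N2\log\kappa+o(N)$.

I now turn to complete lists. Without outside options agents are not selective by assumption, but competition makes them so. The next result extends to unequal scores the familiar fact that the receiving side of deferred acceptance collects about $\log n$ proposals per agent. It also applies to the whole society, with $\kappa n$ in place of $n$.

\begin{proposition}
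\label{prop:apriori}
In the complete-list model with $R\le L^{O(1)}$, the maximum of $\sum_ix_i$ over the stable matchings of a community is $O_p(nR/L)$.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat the women, whose costs are largest under men-proposing deferred acceptance. Run that algorithm in continuous time, with one unmatched man active at any moment. While $m$ is active he calls each $w$ at rate $A_{mw}$. His first call to $w$ is a proposal, and repeated calls are ignored. The cost $X_{mw}$ is his total active time up to that first call.

Let $s_m$ be the time for which $m$ has been active, and put $\tau_w=\sum_mA_{mw}s_m$. The process can be generated by independent Poisson processes $\Pi_w$ of rate one: the active man calls $w$ whenever $\tau_w$ passes a point of $\Pi_w$. Give each point an independent exponential mark of mean one, which for a proposal represents $A_{wm}X_{wm}$. Stop when the algorithm ends or at time $RL$, whichever comes first. Then $\tau_w\le RL$ for all $w$.

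\medskip
{\it W.h.p.\ all but $\sqrt n$ women have $\tau_w\ge L/8$ at the stop.} If we stop at time $RL$, then every $\tau_w\ge L$. Otherwise every $\Pi_w$ has a point in $[0,\tau_w]$. Following the sampling argument of \citet{althofer1994}, draw $k=\lceil16R^2L\rceil$ men independently, with probabilities proportional to $s_m$. By Hoeffding's inequality, there is a draw whose average score for $w$ is within 25\% of $\tau_w/\sum_ms_m$ for every $w$. Some sublevel set $F$ of these averages therefore satisfies
\[
\{w:\tau_w<L/8\}\subseteq F\subseteq\{w:\tau_w<L/4\}.
\]
The set $F$ belongs to a nonrandom family of at most $(n+1)n^k=\exp(L^{O(1)})$ sets. For a fixed set of more than $\sqrt n$ women, the probability that all their processes have a point in $[0,L/4]$ is at most $\exp(-n^{1/4})$. A union bound proves the claim.

\medskip
{\it W.h.p.\ there are at most $n^{3/4}$ repeated calls before the stop.} W.h.p.\ no $\Pi_w$ has two points in $[0,RL]$ with marks below $n^{-0.6}$. In that case no proposal with $X_{wm}<n^{-0.6}$ is rejected before the stop. Also w.h.p., every man has at most $2n^{0.7}$ women with $X_{mw}<n^{-0.3}$, and at least one of them has $X_{wm}<n^{-0.6}$. So no man makes more than $2n^{0.7}$ proposals. While this is so, repeated calls arrive at rate at most $2n^{0.7}$, and Markov's inequality proves the claim.

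\medskip
The expected number of processes with no point in $[0,L/8]$ is $n^{7/8}$. Hence w.h.p., for all but $O(n^{0.9})$ women, $\Pi_w$ has points in that interval and all of them are proposals. The final cost of such a woman is at most $R$ times the smallest of their marks. That mark, taken to be zero when there is no point, has mean at most $2\,\E\,(1+|\Pi_w\cap[0,L/8]|)^{-1}\le16/L$. The remaining women are negligible, because w.h.p.\ all costs are below $3RL$.
\end{proof}

\begin{proposition}
\label{prop:complete}
Consider the complete-list model with $R=o(\log n)$. Let $f_C$ be the fraction of community $C$ that marries within $C$ after integration. W.h.p., for every stable scheme and every community,
\[
\frac{\Gamma_C(\sigma)}{2n}\ge\frac12\log\frac1{f_C+o(1)}-o(1),
\qquad
\Big(\prod_{i\in C}\frac{\rk_i^1}{\rk_i^0}\Big)^{1/(2n)}\le\sqrt{f_C}+o(1).
\]
\end{proposition}

\begin{proof}
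Let $\varepsilon=(R/L)^{1/3}$ and $\delta=\sqrt\varepsilon$. By Proposition~\ref{prop:apriori}, uniformly over stable schemes,
\begin{equation}
\label{eq:small}
\sum_i(x_i^0+x_i^1)=O_p(\varepsilon^3N).
\end{equation}
Give every agent fictitious outside options, forming an independent Poisson process of rate $1/\varepsilon$. After dividing all costs by $\varepsilon$, which does not affect gains, this is an $\varepsilon$-selective society.

A stable scheme of the original society remains stable, with the same gains and households, if no $i$ has an outside option cheaper than $\max\{x_i^0,x_i^1\}$. When the sum in \eqref{eq:small} is at most $\varepsilon^2N/2$, this has conditional probability at least $e^{-\varepsilon N/2}$. By Proposition~\ref{prop:main}, the probability that some stable scheme of the original society violates \eqref{eq:gains} is therefore at most
\[
o(1)+e^{\varepsilon N/2}\,2^\kappa(N+5)e^{-\varepsilon N}=o(1).
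\]
Since $D_C^0=n$ and $D_C^1=f_Cn$, the first inequality follows.

For the second, put $A_i=\sum_jA_{ij}$, where $j$ runs over the whole society. It suffices to show that $\sum_i|\log\rk_i-\log(A_ix_i)|=o_p(N)$, uniformly over the matchings $\mu^0$ and $\mu^1$. Let $F_i(x)=\sum_j(1-e^{-A_{ij}x})$ be the expected number of partners with cost at most $x$. Since $0\le\log(A_ix/F_i(x))\le x$, \eqref{eq:small} allows us to replace $A_ix_i$ by $F_i(x_i)$.

Let $X_{i(r)}$ be the cost of $i$'s $r$-th choice, and let $\Delta_{ir}=|\log(F_i(X_{i(r)})/r)|$. Chernoff's bounds give $\Pr(\Delta_{ir}>s)\le2\exp(-r\min\{s,s^2\}/3)$, so $\E\Delta_{ir}^4=O(r^{-2})$. Summing over $r$,
\[
\E\max_{r\ge1/\varepsilon}\Delta_{ir}^4=O(\varepsilon),\qquad\E\max_r\Delta_{ir}^4=O(1).
\]
By the first bound, the agents with $\rk_i\ge1/\varepsilon$ contribute $o_p(N)$.

If $\rk_i<1/\varepsilon$, then either the spouse of $i$ has cutoff above $\varepsilon^2$, or one of $i$'s first $1/\varepsilon$ choices $j$ has $X_{ji}\le\varepsilon^2$. By \eqref{eq:small}, the former holds for $O_p(\varepsilon N)$ agents. The latter event does not depend on the matching and has probability at most $\varepsilon$ for each $i$. So there are $O_p(\varepsilon N)$ such agents, and by H\"older's inequality they also contribute $o_p(N)$.
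\end{proof}

For example, if only a quarter of a community marries at home, the geometric mean rank of its members is asymptotically at least halved. It remains to ask how much heterogeneity is needed to bring the losses back. The answer is that the exponent in Proposition~\ref{prop:complete} cannot be raised.

\begin{proposition}
\label{prop:sharp}
Consider the complete-list model with $R=(\log n)^p$, where $p>1$ is fixed. W.h.p., for every stable scheme and every community,
\[
\frac{\Gamma_C(\sigma)}{2n}\ge-\Big(\frac{p-1}2+o(1)\Big)\log\log n.
\]
For $\kappa=2$ there are scores for which w.h.p.\ both communities attain this bound when men-proposing deferred acceptance is used before and after integration.
\end{proposition}

\begin{proof}
Steps 1--3 are valid for any $R\le L^{O(1)}$. All claims hold w.h.p. In particular, all costs lie in $[n^{-3},3RL]$. Write $\tilde x=x/(1+x)$, so that $1-e^{-Ax}\ge A\tilde x$ for $A\le1$.

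\medskip
{\it Step 1: a consequence of stability.} Let $P$ be a population, and let $x$ be the cutoffs of a stable matching of $P$ or of $S$. Round the cutoffs in $P$ down to powers of two, obtaining one of $\exp(O(n\log L))$ vectors $x'$. No pair in $P$ has $X_{mw}<x_m'$ and $X_{wm}<x_w'$. For fixed $x'$ this event has probability at most $\exp(-\sum_{m,w\in P}K_{mw}\tilde x_m'\tilde x_w')$. A union bound gives the first of the following estimates, which implies the second:
\begin{equation}
\label{eq:coarse}
\sum_{m,w\in P}K_{mw}\tilde x_m\tilde x_w=O(n\log L),\qquad\sum_{m\in P}x_m\sum_{w\in P}x_w\le nL^{O(1)}.
\end{equation}

\medskip
{\it Step 2: an upper bound on costs.} Every positive square matrix can be made doubly stochastic by scaling its rows and columns \citep{sinkhorn1964}. So there are $a_i>0$ such that $\pi_{mw}=K_{mw}a_ma_w$ is doubly stochastic on $C$. By Jensen's inequality and \eqref{eq:coarse},
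\[
\sum_{i\in C}\log\frac{\tilde x_i}{a_i}=\sum_{m,w\in C}\pi_{mw}\log\frac{K_{mw}\tilde x_m\tilde x_w}{\pi_{mw}}\le o(n\log L).
\]
We must add $\sum_{i\in C}\log(1+x_i)$. By \eqref{eq:coarse}, one side of $C$ has total cost $o(n)$. By Proposition~\ref{prop:apriori}, the other has average cost $O_p(R/L)$. Using Jensen's inequality again, both before and after integration,
\begin{equation}
\label{eq:upper}
\sum_{i\in C}\log x_i\le\sum_{i\in C}\log a_i+n\log(1+R/L)+o(n\log L).
\end{equation}

\medskip
{\it Step 3: a lower bound on costs.} Let $P$ have $k$ men, let $\nu$ be a nonrandom probability distribution on its perfect matchings, and put $K(\mu)=\prod_{(m,w)\in\mu}K_{mw}\le1$. I claim that every stable matching $\mu$ of $P$ satisfies
\begin{equation}
\label{eq:lower}
\sum_{i\in P}\log x_i\ge\log\frac{\nu(\mu)}{K(\mu)}-o(n\log L).
\end{equation}
By averaging $\nu$ with the uniform distribution, we may assume that $\nu(\mu)\ge1/(2k^k)$. Fix $\eta,\beta\in(0,1)$ and put $Q=\nu(\mu)K(\mu)^{-1}L^{-\eta k}$. By \eqref{eq:coarse} there is a constant $c'$ such that, for one of $O(L)$ powers of two $s$, the men's average cost is at most $s$ and the women's is at most $s'=L^{c'}/(ks)$. If in addition $\prod_ix_i\le Q$, then
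\[
1\le\Big(Q\Big/\prod_ix_i\Big)^{1-\beta}\exp\Big(2k-\sum_mx_m/s-\sum_wx_w/s'\Big).
\]
For fixed $\mu$, the spouse costs have joint density at most $K(\mu)$. Integrating the right side, the probability of this event for fixed $\mu$ and $s$ is at most
\[
K(\mu)\,Q^{1-\beta}(ss')^{\beta k}e^{O_\beta(k)}\le\nu(\mu)\,L^{(\beta(c'+\eta)-\eta)k}e^{O_\beta(k)}.
\]
For small $\beta$, the sum over $\mu$ and $s$ tends to zero. As $\eta$ is arbitrary, \eqref{eq:lower} follows.

Now take $P=C$ and $\nu$ proportional to $K(\mu)$. The number $\sum_\mu K(\mu)\prod_{i\in C}a_i$ is the permanent of $\pi$, which is at most one. Thus
\[
\sum_{i\in C}\log x_i^0\ge\sum_{i\in C}\log a_i-o(n\log L).
\]
Subtracting \eqref{eq:upper} for $x^1$ proves the inequality in the proposition.

\medskip
{\it Step 4: the example.} Let $\kappa=2$ and $\rho=L(\log L)^2$, which is below $R$ for large $n$. The scores are
\begin{center}
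\begin{tabular}{lcc}
 & own community & other community\\ \hline
men's scores & $1/\rho$ & $1$\\
women's scores & $1$ & $1/R$
\end{tabular}
\end{center}
Before integration, dividing the men's costs by $\rho$ turns each community into a market with all scores equal to one. Applying \eqref{eq:upper} with $R=1$ and $a_i=n^{-1/2}$,
\[
\sum_{i\in S}\log x_i^0\le2n\log(\rho/n)+o(n\log L).
\]

After integration, run deferred acceptance one proposal at a time. A proposal sent to a community reaches any given woman there who has none with probability at least $1/n$. So in each community all women have a proposal by the time it has received $\lceil2nL\rceil$ of them. The algorithm ends when the last woman gets her first proposal, and hence one community $C$ receives at most $\lceil2nL\rceil$ proposals in total.

Only $o(n)$ men can then propose to $L\log L$ or more women of $C$. But with probability $1-O(1/\log L)$, a man of the other community ranks at least that many women of $C$ above all those of his own. So $o(n)$ of these men marry at home. The two communities have equally many domestic couples, and thus $K(\mu^1)\le R^{-2n+o(n)}$. By \eqref{eq:lower} with $P=S$ and $\nu$ uniform,
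\[
\sum_{i\in S}\log x_i^1\ge2n\log(R/n)-o(n\log L).
\]
Therefore $\Gamma_S(\sigma)\le-2n(p-1-o(1))\log L$. Both communities obey the lower bound, so both attain it.
\end{proof}

In the example, men prefer outsiders and women prefer insiders much more strongly. With transfers, the women would pay their neighbours to stay. Without transfers, all they can offer is a higher chance of acceptance. Under deferred acceptance that chance is already of order $1/\log n$, so it can rise by a factor of at most about $\log n$. Once the men's taste for outsiders exceeds this factor, they leave however much the women lose.

The threshold stated in the Introduction is a change of units. Systematic utilities in $[0,1]$ with shocks of scale $\xi/\log\log n$ correspond to $R=(\log n)^{1/\xi}$. For $\xi>1$, Proposition~\ref{prop:complete} applies. For $\xi<1$, multiplying the bound in Proposition~\ref{prop:sharp} by the scale of the shocks gives a worst-case loss of $(1-\xi)/2+o(1)$ per person.

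\section{Conclusion}

In large logit markets with selective agents, stable matching obeys a gains-from-trade theorem even though no money changes hands. Up to an error that is small relative to the society, no community loses, and the fall in the number of its domestic households certifies how much it gains. With complete lists and a fixed number of equal, balanced communities, shocks of scale about $1/\log\log n$ separate this conclusion from utility losses of constant size per person.

The theorem concerns the total utility of a community. Individual members, or a whole side of it, may still lose. My results also do not cover unbalanced communities in which the long side accepts every partner, or shocks with other tails. Finding the worst-case losses in those settings remains open.

\begin{thebibliography}{99}

\bibitem[Alth\"ofer(1994)]{althofer1994}
Alth\"ofer, I. (1994): ``On sparse approximations to randomized strategies and convex combinations,'' {\it Linear Algebra and its Applications}, 199, 339--355.

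\bibitem[Arkolakis et al.(2012)]{acr2012}
Arkolakis, C., A. Costinot, and A. Rodr\'iguez-Clare (2012): ``New trade models, same old gains?'' {\it American Economic Review}, 102, 94--130.

\bibitem[Ashlagi et al.(2023)]{abz2023}
Ashlagi, I., M. Braverman, and G. Zhao (2023): ``Welfare distribution in two-sided random matching markets,'' {\it Proceedings of the 24th ACM Conference on Economics and Computation}; arXiv:2302.08599.

\bibitem[Aue et al.(2020)]{aue2020}
Aue, R., T. Klein, and J. Ortega (2020): ``What happens when separate and unequal school districts merge?'' arXiv:2006.13209; later titled ``School choice with independent versus consolidated districts.''

\bibitem[Choo and Siow(2006)]{choo2006}
Choo, E. and A. Siow (2006): ``Who marries whom and why,'' {\it Journal of Political Economy}, 114, 175--201.

\bibitem[Cordero-Erausquin and Klartag(2015)]{cek2015}
Cordero-Erausquin, D. and B. Klartag (2015): ``Moment measures,'' {\it Journal of Functional Analysis}, 268, 3834--3866; arXiv:1304.0630.

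\bibitem[Dagsvik(2000)]{dagsvik2000}
Dagsvik, J. K. (2000): ``Aggregation in matching markets,'' {\it International Economic Review}, 41, 27--57.

\bibitem[Echenique et al.(2024)]{ers2024}
Echenique, F., J. Root, and F. Sandomirskiy (2024): ``Stable matching as transport: a welfarist perspective on market design,'' arXiv:2402.13378.

\bibitem[Gale and Shapley(1962)]{gale1962}
Gale, D. and L. S. Shapley (1962): ``College admissions and the stability of marriage,'' {\it American Mathematical Monthly}, 69, 9--15.

\bibitem[Galichon and Salani\'e(2022)]{galichon2022}
Galichon, A. and B. Salani\'e (2022): ``Cupid's invisible hand: social surplus and identification in matching models,'' {\it Review of Economic Studies}, 89, 2600--2629.

\bibitem[Kamada et al.(2025)]{kamada2025}
Kamada, Y., F. Kojima, and A. Matsushita (2025): ``The Walras--Bowley lecture: fragmentation of matching markets and how economics can help integrate them,'' arXiv:2508.19628.

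\bibitem[Knuth(1976)]{knuth1976}
Knuth, D. E. (1976): {\it Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}, Presses de l'Universit\'e de Montr\'eal.

\bibitem[Menzel(2015)]{menzel2015}
Menzel, K. (2015): ``Large matching markets as two-sided demand systems,'' {\it Econometrica}, 83, 897--941.

\bibitem[Ortega(2018)]{ortega2018}
Ortega, J. (2018): ``Social integration in two-sided matching markets,'' {\it Journal of Mathematical Economics}, 78, 119--126.

\bibitem[Ortega(2019)]{ortega2019}
Ortega, J. (2019): ``The losses from integration in matching markets can be large,'' {\it Economics Letters}, 174, 48--51.

\bibitem[Pittel(1992)]{pittel1992}
Pittel, B. (1992): ``On likely solutions of a stable marriage problem,'' {\it Annals of Applied Probability}, 2, 358--401.

\bibitem[Radhakrishnan(1997)]{radhakrishnan1997}
Radhakrishnan, J. (1997): ``An entropy proof of Bregman's theorem,'' {\it Journal of Combinatorial Theory, Series A}, 77, 161--164.

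\bibitem[Samuelson(1939)]{samuelson1939}
Samuelson, P. A. (1939): ``The gains from international trade,'' {\it Canadian Journal of Economics and Political Science}, 5, 195--205.

\bibitem[Sinkhorn(1964)]{sinkhorn1964}
Sinkhorn, R. (1964): ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' {\it Annals of Mathematical Statistics}, 35, 876--879.

\end{thebibliography}

\end{document}
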